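# Minimum contrast estimators on sieves: the exponential bound from one sequence of nets

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the exponential inequality on which Birgé and Massart (1998) base their theory of minimum contrast estimators on sieves (their Theorem 5). The hypotheses are unchanged and nothing is lost in the constants. The usual argument proves a maximal inequality on a ball by chaining and then repeats it on a sequence of shells. We use instead a single sequence of nets, which cover larger and larger balls with smaller and smaller meshes. Each point joins this sequence at a level determined by its distance to the centre, and one union bound controls the whole sieve. The result is a sharper inequality, from which the original follows by substitution.

*Keywords:* Bernstein's inequality; chaining; empirical processes; minimum contrast estimators; sieves

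## 1. Introduction

Suppose that we observe $Z_i=(X_i,Y_i)$, $1\le i\le n$, with $Y_i=s(X_i)+W_i$, where the errors are centred, square integrable and independent of the design. Let $\hat s$ be the least-squares estimator of $s$ on a set of functions $S$, called the sieve. Write $\gamma(z,t)=[y-t(x)]^2$, let $d$ be the $L_2$ distance for the average law of the $X_i$, and put

$$\nu_n(f)=\frac1n\sum_{i=1}^n\big(f(Z_i)-\mathrm E_s[f(Z_i)]\big).$$

Comparing $\hat s$ with any point $s^*$ of $S$ gives

$$d^2(s,\hat s)\le d^2(s,s^*)+\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,\hat s)].\tag{1.1}$$

The loss is therefore at most of order $d^2(s,s^*)+\sigma^2$ as soon as the ratio

$$\frac{\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,u)]}{d^2(s^*,u)\vee\sigma^2}\tag{1.2}$$

stays below a small constant for all $u\in S$.

Theorem 5 of Birgé and Massart (1998) provides this control for general contrasts on sieves of finite metric dimension. It is the central result of their paper. Their general risk bound (Corollary 1) is obtained by integrating it, and their results on maximum likelihood and regression (Theorems 3 and 4) by checking the hypotheses. It is also a basic tool for the model selection theory of Barron *et al.* (1999). Our purpose is to give a simpler proof of it.

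Ratios like (1.2) are classically handled in two stages. One first bounds the numerator on a ball by chaining, a method which goes back to Kolmogorov and Dudley (1967). One then cuts $S$ into shells and applies this bound to each of them, as in Alexander (1987) or Van de Geer (1990). This second stage is known as peeling. Birgé and Massart follow this plan. General tail bounds suited to the first stage have since been given by Baraud (2010), Van de Geer and Lederer (2013) and Dirksen (2015). For bounded classes, Giné and Koltchinskii (2006) and Massart and Nédélec (2006) combine peeling with Talagrand's concentration inequality. Golubev and Spokoiny (2009) chain on small balls and then sum the local bounds.

The proof below has only one stage. It uses no maximal inequality or concentration theorem, and its only probabilistic ingredient, Bernstein's inequality for a single sum, is proved in a few lines.

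Section 2 explains the idea. Section 3 contains the statements and the resulting risk bound. Section 4 compares the argument with earlier ones and says what it borrows from them. The proofs are in Section 5, which can be read directly after the statements.

## 2. Motivations

This section is informal and is not used in the proofs. Assume first that $S$ is discrete, and let $\mathscr B_j$ be the ball with centre $s^*$ and radius $\sigma\sqrt{2j}$. For a point at distance about $\sigma\sqrt j$ from $s^*$, the numerator of (1.2) may be allowed to be of order $j\sigma^2$. By Bernstein's inequality it exceeds this allowance with probability at most $e^{-jx}$, where $x$ is of order $n\sigma^2$. A union bound thus succeeds provided that $\mathscr B_j$ contains at most $N^j$ points, for some $N$ well below $e^x$.

For a general sieve we must replace $\mathscr B_j$ by a net $T_j$. In dimension $D$, covering $\mathscr B_j$ with a fixed mesh takes a number of points which grows only like $j^{D/2}$, while we can afford $N^j$. We spend the surplus on making the mesh of $T_j$ decrease geometrically with $j$.

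A point $u$ of $\mathscr B_\ell$ belongs to all the later balls, so its approximations in $T_\ell,T_{\ell+1},\dots$ converge to it geometrically fast. In other words, *the nets which control the distant points already form a chain for the near ones*. The links of this chain are shared by all the points, and their total cost is of order $\sigma^2$, wherever the chain is entered.

## 3. The exponential inequalities

Let $S$ be a subset of some space $L_2(\mu)$, with distance $d$, and let $\gamma(\cdot,u)$, $u\in S$, be measurable functions. Probabilities and expectations are taken under the true parameter $s$, the operator $\nu_n$ is as above, and $\|\cdot\|_\infty$ is the uniform norm. The following two assumptions are those of Birgé and Massart (1998, Section 5).

**Assumption M1.** *We have $Z_i=f(s,X_i,W_i)$, where $X_1,\dots,X_n,W_1,\dots,W_n$ are independent. There are non-negative functions $M$, $\Delta$ and positive constants $A$, $B$ such that, for $u,v\in S$ and $z=f(s,x,w)$,*

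$$|\gamma(z,u)-\gamma(z,v)|\le M(w)\Delta(x,u,v)$$

*and, for all $i$ and all integers $m\ge2$,*

$$\mathrm E_s[M^m(W_i)]\le a_mA^m,\qquad \frac1n\sum_{i=1}^n\mathrm E_s[\Delta^m(X_i,u,v)]\le b_m\,d^2(u,v)B^{m-2}.$$

*Here $(a_m,b_m)$ is either $(1,m!/2)$ for every $m$ or $(m!/2,1)$ for every $m$.*

**Assumption M2.** *There are constants $D\ge1$, $B'\ge1$ and $r\ge0$ with the following property. Whenever $R\ge(D/n)^{1/2}$ and $0<\delta<R/5$, each ball $\mathscr B$ of radius $R$ in $S$ admits a map $\pi$ into a finite subset $T\subset\mathscr B$ such that*

$$|T|\le(B'R/\delta)^D,\qquad d(u,\pi u)\le\delta,\qquad\|\Delta(\cdot,u,\pi u)\|_\infty\le r\delta\quad\text{for all }u\in\mathscr B.$$

Here is their Theorem 5, with the factor 3 in place of 3.03.

**Theorem 1 (Birgé and Massart).** *Suppose that* M1 *and* M2 *hold. For $\tau>0$, put*

$$\overline{\mathscr L}=\frac{10e}{2e-1}\log\Big[(4\sqrt5+5)\,B'\big(1+r(D/n)^{1/2}\big)\Big],$$

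$$\rho(\tau)=\frac A\tau\Big[1+\Big(1+\frac{B\tau}{2A}\Big)^{1/2}\Big],\qquad\sigma_D^2=\frac Dn\Big[\big(\rho^2(3\tau/4)\overline{\mathscr L}\big)\vee1\Big].$$

*Then, for all $s^*\in S$ and $\sigma\ge\sigma_D$,*

$$\mathrm P_s\left[\sup_{u\in S}\frac{\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,u)]}{d^2(s^*,u)\vee\sigma^2}>\tau\right]\le3\exp\left[-\frac{2n\sigma^2}{5\rho^2(3\tau/4)}\right].\tag{3.1}$$

We shall obtain it by choosing $\lambda$ in the next inequality.

**Theorem 2.** *Suppose that* M1 *and* M2 *hold. For all $s^*\in S$, $\lambda>0$ and $\sigma\ge(D/n)^{1/2}$,*

$$\mathrm P_s\left[\sup_{u\in S}\frac{\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,u)]}{d^2(s^*,u)\vee\sigma^2}>A(3\lambda+B\lambda^2)\right]\le3\,\big[12B'(1+r\lambda\sigma)\big]^D e^{-n\lambda^2\sigma^2}.\tag{3.2}$$

***Remark.*** The value of $\lambda$ used for Theorem 1 is given by $\lambda^2=2/[3\rho^2(3\tau/4)]$. Thus (3.2) raises the constant $2/5$ in the exponent of (3.1) to $2/3$, up to a factor which is polynomial in $\sigma$.

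For completeness we recall how Birgé and Massart pass from (3.1) to their risk bound. Let $\gamma_n$ be the empirical contrast, and let $\hat s\in S$ be a measurable estimator with $\gamma_n(\hat s)\le\inf_S\gamma_n+1/n$. The connection between $\gamma_n$ and $\gamma$ is the following.

**Assumption C.** *There are $s^*\in S$, $k>0$ and a non-negative, square integrable random variable $U$ such that every $t\in S$ with $\gamma_n(t)\le\gamma_n(s^*)+1/n$ satisfies*

$$\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,t)]\ge kd^2(s,t)-U^2.$$

In the example of Section 1, this holds for any $s^*$, with $k=1$ and $U^2=d^2(s,s^*)+1/n$.

**Corollary 1.** *Suppose that* M1, M2 *and* C *hold, and let $K=\rho(3k/16)\vee1$. For every $q\ge1$ there is a constant $C(q)$, depending on $q$ only, such that*

$$\mathrm E_s[d^q(s,\hat s)]\le C(q)\Big[d^q(s,s^*)+\big(K^2\overline{\mathscr L}D/n\big)^{q/2}+k^{-q/2}\mathrm E_s[U^q]\Big].$$

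***Proof.*** For $x\ge0$, apply Theorem 1 with $\tau=k/4$ and $\sigma^2=K^2(\overline{\mathscr L}D+x)/n\ge\sigma_D^2$. With probability at least $1-3e^{-2x/5}$,

$$kd^2(s,\hat s)-U^2\le\frac k4\big[2d^2(s,\hat s)+2d^2(s,s^*)+\sigma^2\big].$$

Hence $V=2d^2(s,\hat s)-2d^2(s,s^*)-4U^2/k$ satisfies $\mathrm P_s[nV/K^2>\overline{\mathscr L}D+x]\le3e^{-2x/5}$. Since $\overline{\mathscr L}D\ge1$, integration in $x$ gives $\mathrm E_s[(V\vee0)^{q/2}]\le C'(q)(K^2\overline{\mathscr L}D/n)^{q/2}$, and the result follows. □

## 4. Conclusion

### 4.1. What has been removed?

The original proof (Birgé and Massart 1998, Section 7.7) has four parts.

- A threshold $\mathscr L'$ is defined by an implicit equation, their (7.15).
- A maximal inequality on one ball, their (7.16), is proved by chaining. The cost of the chain is a series which is evaluated numerically.
- The solution of the implicit equation is estimated, through their (7.22).
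- The maximal inequality is applied on infinitely many shells, each with its own sequence of nets. This leads to a second numerical series.

In Section 5.2 the chaining argument itself delivers the weighted inequality on all of $S$. There is no intermediate statement on balls, no second union bound and no implicit equation. The nets carry one index instead of two, and all the series are summed in closed form. What remains of the shells is the integer at which a point enters the chain.

We have not removed chaining. Stopping at the first net and bounding the remainder by the Lipschitz condition would require a mesh of order $\sigma^2$ rather than $\sigma$. This would put an extra factor $\log(n/D)$ in the risk, which is what Theorem 1 is designed to avoid.

### 4.2. Relation to other chaining bounds

One could replace the second part above by a general result, such as Theorem 2 of Baraud (2010) or Theorem 3.5 of Dirksen (2015). This moves the chaining into the quoted theorem, and one must still check its metric hypotheses and carry out the peeling. Nor do these results, applied as they stand, give the constants of Theorem 1. When $B\tau/A$ is large, the exponent in (3.1) is about $3/5$ of the one which Bernstein's inequality gives for a single point. Baraud's bound carries a factor 18, and Dirksen's an unspecified one.

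Several of our ingredients come from earlier work. Birgé and Massart already treat the first point of the chain by means of $B$ and the links by means of $r$, and our two moment computations are essentially theirs. So is the form of Bernstein's inequality in Lemma 1. Prescribing the cardinalities of the nets is the point of view of generic chaining (Talagrand 2005). Starting a chain at a level matched to the required probability is the device of Dirksen (2015), where that level is the same for all points.

Chaining bounds which depend on the individual point appear in Audibert and Bousquet (2007), Bahmani (2022) and Hu and Simchi-Levi (2026). Bahmani's argument seems the closest to ours. He approximates each function by an element of one finite set, applies Chernoff's bound to these elements, and treats the remainders by generic chaining. What we have not found elsewhere is the use of one sequence of nets on growing balls, in which $T_j$ is both the starting net for the points at distance about $\sigma\sqrt j$ and a refinement for all the closer ones.

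## 5. Proofs

### 5.1. Bernstein's inequality

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent random variables, and let $v>0$ and $c\ge0$ satisfy*

$$\frac1n\sum_{i=1}^n\mathrm E|\xi_i|^m\le\frac{m!}2v^2c^{m-2}\qquad\text{for all integers }m\ge2.\tag{5.1}$$

*Then $\Sigma=n^{-1}\sum_i(\xi_i-\mathrm E\xi_i)$ satisfies $\mathrm P[\Sigma>v\sqrt{2y}+cy]\le e^{-ny}$ for every $y>0$.*

***Proof.*** Define $h$ by $1/h=c+v/\sqrt{2y}$, so that $ch<1$. By the inequality $\log a\le a-1$ and (5.1),

$$\log\mathrm E[e^{nh\Sigma}]\le\sum_{i=1}^n\mathrm E[e^{h\xi_i}-1-h\xi_i]\le\frac{nv^2h^2}{2(1-ch)}=nhv\sqrt{y/2}.$$

Markov's inequality gives $\mathrm P[\Sigma>v\sqrt{y/2}+y/h]\le e^{-ny}$, and $y/h=cy+v\sqrt{y/2}$. □

### 5.2. Proof of Theorem 2

Dividing $\gamma$ and $M$ by $A$, we may assume that $A=1$. In both cases of M1 we have $a_mb_m=m!/2$, $a_m\le m!/2$ and $b_2=1$. Set

$$G(u)=\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,u)],\qquad\theta=1+r\lambda\sigma,\qquad N=(12B'\theta)^D,\qquad p=Ne^{-n\lambda^2\sigma^2}.$$

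The right-hand side of (3.2) is $3p$, so we may also assume that $p\le1/3$.

For $j\ge1$, apply M2 to the ball $\mathscr B_j$ with centre $s^*$ and radius $\sigma\sqrt{2j}$, using the mesh $\delta_j=8^{-j}\sigma/\theta$. This gives a map $\pi_j:\mathscr B_j\to T_j$. Since $2j\le2^j$ and $8\sqrt2<12$,

$$|T_j|\le\big(B'\theta\,8^j\sqrt{2j}\big)^D\le N^j.$$

*Control of the net points.* Let $t\in T_j$. By M1, the variables $\gamma(Z_i,s^*)-\gamma(Z_i,t)$ satisfy (5.1) with $v=\sigma\sqrt{2j}$ and $c=B$. Lemma 1 with $y=j\lambda^2\sigma^2$ shows that, outside an event of probability at most $N^je^{-jn\lambda^2\sigma^2}=p^j$,

$$G(t)\le j\sigma^2(2\lambda+B\lambda^2)\qquad\text{for all }t\in T_j.\tag{5.2}$$

*Control of the links.* As $u$ ranges over $\mathscr B_j$, the pair $(t,t')=(\pi_ju,\pi_{j+1}u)$ takes at most $N^{2j+1}\le N^{3j}$ values. Fix one of them and a point $u$ which produces it, and let $g=\Delta(\cdot,u,t)+\Delta(\cdot,u,t')$. By M1 and M2,

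$$|\gamma(Z_i,t)-\gamma(Z_i,t')|\le M(W_i)g(X_i),\qquad\frac1n\sum_{i=1}^n\mathrm E_s[g^2(X_i)]\le4\delta_j^2,\qquad\|g\|_\infty\le2r\delta_j.$$

Since $\mathrm E_s[M^m(W_i)]\le m!/2$, the variables $\gamma(Z_i,t)-\gamma(Z_i,t')$ satisfy (5.1) with $v=2\delta_j$ and $c=2r\delta_j$. Apply Lemma 1 with $y=3j\lambda^2\sigma^2$, and note that $\sqrt{6j}\le3j$. Outside an event of probability at most $p^{3j}$, we have for all $u\in\mathscr B_j$

$$G(\pi_{j+1}u)-G(\pi_ju)\le2\delta_j\lambda\sigma\big(\sqrt{6j}+3jr\lambda\sigma\big)\le6j\,8^{-j}\lambda\sigma^2.\tag{5.3}$$

*Control of an arbitrary point.* Inequalities (5.2) and (5.3) hold for all $j\ge1$, except on an event of probability at most

$$\sum_{j\ge1}(p^j+p^{3j})\le\frac{2p}{1-p}\le3p.$$

Suppose that they all hold. Let $u\in S$, and let $\ell\ge1$ be the integer part of $[d^2(s^*,u)\vee\sigma^2]/\sigma^2$. Then $d^2(s^*,u)<(\ell+1)\sigma^2\le2\ell\sigma^2$, so $u\in\mathscr B_j$ for every $j\ge\ell$. Moreover, as $j\to\infty$,

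$$|G(u)-G(\pi_ju)|\le\frac{r\delta_j}n\sum_{i=1}^n\big(M(W_i)+\mathrm E_s[M(W_i)]\big)\longrightarrow0.\tag{5.4}$$

Since $\sum_{j\ge1}6j\,8^{-j}=48/49<1$, it follows that

$$G(u)=G(\pi_\ell u)+\sum_{j\ge\ell}\big[G(\pi_{j+1}u)-G(\pi_ju)\big]\le\ell\sigma^2(2\lambda+B\lambda^2)+\lambda\sigma^2.$$

As $\sigma^2\le\ell\sigma^2\le d^2(s^*,u)\vee\sigma^2$, this is at most $(3\lambda+B\lambda^2)[d^2(s^*,u)\vee\sigma^2]$, which proves (3.2). □

***Remark.*** The convergence (5.4) holds for every outcome, and $d(u,\pi_ju)\to0$. The suprema in (3.1) and (3.2) may therefore be restricted to the countable set $\bigcup_jT_j$, so they are measurable.

### 5.3. Proof of Theorem 1

Write $\rho=\rho(3\tau/4)$. By its definition, $\rho$ solves $3\tau\rho^2/(4A)=2\rho+B/2$. For $\lambda=\sqrt{2/3}\,/\rho$ we thus have, since $\sqrt6<8/3$,

$$A(3\lambda+B\lambda^2)\le A\Big(\frac8{3\rho}+\frac{2B}{3\rho^2}\Big)=\tau.$$

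Also $\sigma\ge\sigma_D\ge(D/n)^{1/2}$, so the probability in (3.1) is bounded by the right-hand side of (3.2).

Let $L=n\sigma^2/(D\rho^2)$. Since $10e/(2e-1)>6$ and $4\sqrt5+5>13$, the condition $\sigma\ge\sigma_D$ gives

$$L\ge\overline{\mathscr L}\ge6\log\big[13B'(1+r(D/n)^{1/2})\big]>15.$$

Now $\lambda\sigma\le(LD/n)^{1/2}$, and $L\le e^{L/5}$ for $L\ge15$. Therefore

$$12B'(1+r\lambda\sigma)\le13B'\big(1+r(D/n)^{1/2}\big)\sqrt L\le e^{L/6}e^{L/10}.$$

Finally $n\lambda^2\sigma^2=2DL/3$, so the right-hand side of (3.2) is at most

$$3\exp\Big[DL\Big(\frac16+\frac1{10}-\frac23\Big)\Big]=3\exp\Big[-\frac{2DL}5\Big]=3\exp\Big[-\frac{2n\sigma^2}{5\rho^2}\Big].\qquad\square$$
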